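\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Residual-Weighted Randomized Jacobi: Beating the True Rate of Leventhal--Lewis Sampling on Every Sufficiently Ill-Conditioned System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider synchronous randomized relaxation for an $n\times n$ symmetric positive definite system, with component $j$ drawn with probability proportional to the squared residual $r_j^2$. Put $\theta=\lmin(A)/\tr A$. In the worst case, one-step analyses give a mean-square contraction factor of essentially $1-\theta$, and sharper bounds assume that the residual stays concentrated. We prove a bound that needs no such assumption. If $n\theta\le10^{-3}$, then from every starting vector the expected squared energy error after $m$ steps is at most $3(1-\gamma\theta)^m$ times its initial value, where $\gamma=\frac{11}{5}-13(n\theta)^{1/3}$.

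The threshold that matters is $\gamma=2$. Leventhal--Lewis sampling, which is uniform sampling when the diagonal is constant, cannot have a mean-square factor below $(1-\theta)^2$ unless the initial error is orthogonal to the lowest eigenspace. For all other starting vectors, residual weighting is therefore strictly faster in mean square on every system with $n\theta\le10^{-6}$. The same results hold for the Kaczmarz method on consistent systems of full column rank. No universal constant above $4$ is possible. The proof uses the optimal transport map from a Gaussian vector to the iterate to reduce the problem to an inequality for monotone functions of one variable.
\end{abstract}

\noindent\textbf{Keywords:} Residual-weighted sampling, Randomized Jacobi, Randomized Kaczmarz, Optimal transport

\noindent\textbf{MSC Classification:} 65F10, 68W20, 49Q22, 60J05

\section{Introduction}

Randomized relaxation methods solve a symmetric positive definite (SPD) system $Ax=b$ by correcting one component at a time. It is natural to favor components whose residual is large. Coleman~\cite{coleman} studies the rule
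\begin{equation}\label{eq:rule}
P(k=j)=\frac{r_j^2}{\|r\|_2^2},\qquad r=b-Ax,
\end{equation}
and shows that it multiplies the classical one-step progress coefficient by the inverse participation ratio (IPR) $\nu^2(r)=n\|r\|_4^4/\|r\|_2^4$. In the experiments reported there the IPR settles at $3$ or more. The resulting multi-step rate is conditional on a lower bound for the IPR along the whole trajectory. Making it unconditional is left open, even for discretized elliptic problems.

Behind this lies a more basic question: \emph{does residual weighting actually converge faster than the fixed sampling rule it replaces?} Put $\theta=\lmin(A)/\tr A$. There are two obstacles.

First, one-step arguments cannot give a universal gain. If the diagonal is constant and the error is a lowest eigenvector with entries of equal magnitude, the expected contraction in one step is exactly $1-\theta$. Any gain must come from showing that the iteration cannot remain in such states.

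Second, improving on the classical \emph{bound} $1-\theta$ of Leventhal and Lewis~\cite{ll} is not the same as improving on their \emph{method}. For unit diagonal and small $\lmin$, the true mean-square factor of that method is about $1-2\theta$ (Section~\ref{sec:fixed}). An adaptive rule has to more than double the classical exponent before it is known to be faster.

We overcome both obstacles for ill-conditioned systems. The number $n\theta$ is the ratio of the smallest eigenvalue of $A$ to the mean eigenvalue. For every SPD matrix with $n\theta\le10^{-3}$ and every starting vector, the errors under~\eqref{eq:rule} satisfy
\begin{equation}\label{eq:intro}
\E\|e^{(m)}\|_A^2\le3(1-\gamma\theta)^m\|e^{(0)}\|_A^2,
\qquad \gamma=\frac{11}{5}-13(n\theta)^{1/3}.
\end{equation}
Nothing is assumed about sparsity, signs, the rest of the spectrum, or the shape of the residual.

The mechanism is as follows. A relaxation resets one residual component to zero. If the components stayed close to their nonzero means, each reset would spread out the law of the iterate. We measure that spread by optimal transport from a Gaussian vector, and show that it cannot keep growing at the required rate. The residual must therefore fluctuate, and residual weighting profits from the fluctuations.

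The paper
\begin{enumerate}
\item derives a transport inequality for the law of the iterate at a random time (Section~\ref{sec:epoch});
\item proves~\eqref{eq:intro} for a general class of projection methods, which also contains the Kaczmarz method (Theorem~\ref{thm:main});
\item deduces that for $n\theta\le10^{-6}$ residual weighting has a strictly better mean-square rate than the underlying fixed rule, whenever the initial error has a component in the lowest eigenspace (Corollary~\ref{cor:beat}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} sets up the baselines. Sections~\ref{sec:epoch} and~\ref{sec:conv} contain the analysis, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the one-dimensional inequality.

\section{Related Work}\label{sec:related}

The factor $1-\theta$ for fixed sampling is due to Strohmer and Vershynin~\cite{sv} for the Kaczmarz method, and to Leventhal and Lewis~\cite{ll} for coordinate relaxation. The evolution of the mean error~\cite{gr,stein2} gives the lower bound $(1-\theta)^2$. Agaskar, Wang and Lu~\cite{awl} express the exact mean-square rate of randomized Kaczmarz as an eigenvalue of a lifted matrix. These arguments rely on the sampling being independent of the iterate.

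The results closest to ours concern the rule~\eqref{eq:rule} itself. Steinerberger~\cite{stein1} bounds the rate of residual-weighted Kaczmarz by the worst one-step progress. That bound equals $1-\theta$ when the lowest singular vector has a flat residual, and he remarks that its optimality is unclear. Gower, Molitor, Moorman and Needell~\cite{gmmn} express the one-step gain through the variance of the sampling probabilities, and Coleman~\cite{coleman} identifies it with the IPR.

The preprint version of~\cite{gmmn} announces a guarantee twice as fast as the uniform one. No one-step bound of that strength holds in general: for $A=I$ and a flat initial residual, the gain at the second step is $n/(n-1)$. A factor of two would in any case only draw level with the lower bound for fixed sampling.

Greedy and thresholded rules are analyzed in~\cite{nutini15,nutini16,baiwu,hm}. Their guarantees can be much better than $1-\theta$ on particular matrices, but the gain depends on the matrix or on the residuals encountered. For example, with $L$ normalized rows, the bound of~\cite{baiwu} multiplies $\theta$ by $1+O(1/L)$. We know of no earlier result showing that a residual-based rule beats the true rate of fixed sampling on all sufficiently ill-conditioned systems. Asynchronous execution, treated in~\cite{adg,cm,coleman}, is not considered here.

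Three standard tools enter the proof. We use the Brenier--McCann theorem~\cite{brenier,mccann}, and we test an evolution equation against the transport potential, as one does to differentiate a Wasserstein distance~\cite[Chapter~23]{villani}. We check a drift condition at a state-dependent time, in the spirit of~\cite{mt}. Finally, we pass from a summable error to geometric decay by an argument of Datko type~\cite{datko}.

\section{Background}\label{sec:background}

\subsection{Setup and Notation}

Let $a_1,\dots,a_L$ be unit vectors spanning $\R^n$, and let $\pi_1,\dots,\pi_L$ be positive probabilities. The norm $\|\cdot\|$ is Euclidean. Define
\[
P_jy=y-\ip{a_j}{y}a_j,\qquad S=\sum_j\pi_ja_ja_j^T,\qquad
\theta=\lmin(S),\qquad \Lambda(y)=\sum_j\pi_j\ip{a_j}{y}^2 .
\]
Then $\theta\|y\|^2\le\Lambda(y)\le\|y\|^2$. We study the iteration $y^{(i+1)}=P_ky^{(i)}$ under two rules:
\[
\text{fixed: }\ P(k=j)=\pi_j,
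\qquad\qquad
\text{weighted: }\ P(k=j\mid y^{(i)})=\frac{\pi_j\ip{a_j}{y^{(i)}}^2}{\Lambda(y^{(i)})}.
\]
If the iteration reaches $0$, it stays there.

\subsection{Randomized Jacobi and Kaczmarz Relaxation}\label{sec:instances}

Let $A$ be SPD. Write $e^{(i)}=x^{(i)}-A^{-1}b$ for the error, $\|e\|_A^2=e^TAe$, and $e_j$ for the $j$th basis vector. Following~\cite{coleman}, we call $x\mapsto x+(r_k/A_{kk})e_k$ a Jacobi relaxation; it is also known as a randomized Gauss--Seidel step. Set
\[
y=A^{1/2}e,\qquad a_j=A^{1/2}e_j/\sqrt{A_{jj}},\qquad \pi_j=A_{jj}/\tr A .
\]
Then $\|y\|=\|e\|_A$ and $\ip{a_j}{y}=-r_j/\sqrt{A_{jj}}$, and relaxing component $k$ applies $P_k$. Moreover $S=A/\tr A$, so $\theta=\lmin(A)/\tr A$. The fixed rule is Leventhal--Lewis sampling, and the weighted rule is exactly~\eqref{eq:rule}.

For the Kaczmarz method, let $A\in\R^{L\times n}$ have full column rank and nonzero rows $A_j$, and let $Ax^*=b$. Take $y=x-x^*$, $a_j=A_j^T/\|A_j\|$ and $\pi_j=\|A_j\|^2/\|A\|_F^2$. Then $\theta=\sigma_{\min}^2(A)/\|A\|_F^2$. The fixed rule is that of Strohmer and Vershynin, and the weighted rule is again~\eqref{eq:rule}.

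\subsection{Baselines}\label{sec:fixed}

The following two facts are known.

\begin{proposition}[Baseline for the weighted rule; \cite{gmmn,stein1,coleman}]\label{prop:base}
Under the weighted rule, for $y\ne0$,
\[
\E\big[\|y^{(i+1)}\|^2\mid y^{(i)}=y\big]
=\|y\|^2-\frac{\sum_j\pi_j\ip{a_j}{y}^4}{\Lambda(y)}\le(1-\theta)\|y\|^2 .
\]
\end{proposition}

\begin{proof}
Use $\|P_jy\|^2=\|y\|^2-\ip{a_j}{y}^2$ and $\sum_j\pi_j\ip{a_j}{y}^4\ge\Lambda(y)^2$.
\end{proof}

\begin{proposition}[Lower bound for the fixed rule; \cite{gr,stein2}]\label{prop:fixed}
Let $\Pi$ be the orthogonal projection onto the eigenspace of $S$ for the eigenvalue $\theta$. Under the fixed rule,
\[
\E\|y^{(m)}\|^2\ge(1-\theta)^{2m}\|\Pi y^{(0)}\|^2 .
\]
\end{proposition}

\begin{proof}
We have $\E y^{(m)}=(I-S)^my^{(0)}$ and $\E\|y^{(m)}\|^2\ge\|\Pi\,\E y^{(m)}\|^2$.
\end{proof}

This lower bound is nearly attained. For unit-diagonal SPD $A$, one uniformly sampled relaxation decreases $\|e\|_2^2+\|e\|_A^2$ by $\frac2n\|e\|_A^2$ in expectation. That quantity therefore contracts by a factor of at most $1-2\theta/(1+\lmin(A))$.

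\section{Residual-Weighted Sampling over an Epoch}\label{sec:epoch}

\subsection{Epochs}

We stop the weighted iteration at a random time, chosen so that the normalization $\Lambda$ cancels.

\begin{definition}[Epoch]\label{def:epoch}
Fix $y_0\ne0$ and $T>0$. Run the weighted iteration from $y_0$. Before each step, stop with probability $1/(1+T\Lambda(y))$, where $y$ is the current iterate. Let $N$ be the number of steps taken and $Y$ the final iterate, and put
\[
\bar y=\E Y,\qquad \xi_j=\ip{a_j}{Y},\qquad M_p=\sum_j\pi_j\,\E\xi_j^p\quad(p=2,4).
\]
\end{definition}

Since $\Lambda\le\|y_0\|^2$ along the run, $N$ has finite mean. The law of $Y$ is carried by the countable set of reachable states. Every such state has positive probability, and the set contains $y_0$ and is mapped into itself by each $P_j$.

\begin{lemma}[Epoch identity]\label{lem:epoch}
We have $\E N=TM_2$. For every function $f$ with $\E|f(Y)|<\infty$,
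\begin{equation}\label{eq:epoch}
\E f(Y)-f(y_0)=T\sum_j\pi_j\,\E\big[\xi_j^2\big(f(P_jY)-f(Y)\big)\big],
\end{equation}
and all terms are absolutely integrable.
\end{lemma}

\begin{proof}
Let $\mu(y)=P(Y=y)$. The expected number of visits to $y$ at times $0,\dots,N$ is $(1+T\Lambda(y))\mu(y)$. The expected number of steps from $y$ that use index $j$ is $T\pi_j\ip{a_j}{y}^2\mu(y)$. Summing the latter over $y$ and $j$ gives $\E N$. Counting arrivals at $y$ gives
\[
(1+T\Lambda(y))\mu(y)=\mathbf 1_{\{y=y_0\}}+T\sum_j\ \sum_{y':\,P_jy'=y}\pi_j\ip{a_j}{y'}^2\mu(y').
\]
Multiply by $|f(y)|$ and sum over $y$. Since $\Lambda$ is bounded, this shows absolute convergence. Multiplying by $f(y)$ instead gives~\eqref{eq:epoch}.
\end{proof}

Taking $f(y)=\|y\|^2$ yields
\begin{equation}\label{eq:energy}
\E\|Y\|^2=\|y_0\|^2-TM_4 .
\end{equation}
Thus $M_4/M_2$ is the mean progress per step over the epoch, and we need a lower bound for it.

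\subsection{A Scalar Inequality}

Throughout, $g$ is a standard normal random variable.

\begin{definition}[Profile]
A \emph{profile} is a bounded nondecreasing function $Q:\R\to\R$ whose primitives are bounded below. Let $\Psi$ be the primitive with infimum $0$, and set
\[
s=\E Q(g),\qquad m_p=\E Q(g)^p,\qquad
\W(Q)=\E\big[Q(g)^2\big(gQ(g)-\Psi(g)\big)\big].
\]
\end{definition}

A profile will describe the conditional law of one residual component. If $Q$ stays close to a nonzero constant, then $\Psi$ is large and $\W(Q)$ is very negative. The next lemma quantifies this.

\begin{lemma}[Scalar inequality]\label{lem:scalar}
Every profile satisfies
\[
m_4-\tfrac{11}{5}m_2\ \ge\ \tfrac{14}{5}(s^2-1)+\tfrac54\W(Q).
\]
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{The Transport Inequality}

We use the following case of the Brenier--McCann theorem~\cite{brenier,mccann}. \emph{Let $G$ be a standard Gaussian vector in $\R^n$, and let $\mu$ be a probability measure on $\R^n$ with bounded support. Then there is a convex function $\psi:\R^n\to\R$ such that $\nabla\psi(G)$ has law $\mu$.} The gradient exists almost everywhere and is bounded, so $\psi$ is Lipschitz.

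\begin{proposition}[Transport inequality]\label{prop:transport}
For every epoch,
\begin{equation}\label{eq:transport}
M_4-\tfrac{11}{5}M_2\ \ge\ \tfrac{14}{5}\big(\theta\|\bar y\|^2-1\big)-\frac{5}{4T}\sqrt{n\,\E\|Y-y_0\|^2}.
\end{equation}
\end{proposition}

\begin{proof}
Only the law of $Y$ appears in~\eqref{eq:epoch} and~\eqref{eq:transport}. We may therefore take $Y=\nabla\psi(G)$, with $\psi$ as above.

\smallskip\noindent\textit{Step 1: The test function.}
Let $f(y)=\sup_z\{\ip{y}{z}-\psi(z)\}$. Almost surely $f(Y)=\ip{Y}{G}-\psi(G)$. Hence $f(Y)$ is integrable, and $f$ is finite at every reachable state. Since $f(y_0)\ge\ip{y_0}{G}-\psi(G)$,
\begin{equation}\label{eq:upper}
\E f(Y)-f(y_0)\le\E\ip{G}{Y-y_0}\le\sqrt{n\,\E\|Y-y_0\|^2}.
\end{equation}

\smallskip\noindent\textit{Step 2: The effect of one projection.}
Put $g_j=\ip{a_j}{G}$ and $\Psi_j=\psi(G)-\inf_t\psi(G+ta_j)$. The vector $P_jY$ is orthogonal to $a_j$. Restricting the supremum that defines $f(P_jY)$ to the line $z=G+ta_j$ gives
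\[
f(P_jY)\ge\ip{P_jY}{G}-\inf_t\psi(G+ta_j)=f(Y)-\xi_jg_j+\Psi_j .
\]
In particular $\Psi_j$ is finite almost surely. Inserting this inequality and~\eqref{eq:upper} into~\eqref{eq:epoch},
\begin{equation}\label{eq:Wbound}
\sum_j\pi_j\,\E\big[\xi_j^2(\xi_jg_j-\Psi_j)\big]\ \ge\ -\frac1T\sqrt{n\,\E\|Y-y_0\|^2}.
\end{equation}

\smallskip\noindent\textit{Step 3: Conditioning on a line.}
Fix $j$ and write $G=P_jG+g_ja_j$. The variable $g_j$ is standard normal and independent of $P_jG$. Given $P_jG$, let $Q$ be the right derivative of the convex Lipschitz function $t\mapsto\psi(P_jG+ta_j)$. By Step~2 this function is almost surely bounded below, so $Q$ is a profile. Moreover $\xi_j=Q(g_j)$ and $\Psi_j=\Psi(g_j)$ almost surely.

Apply Lemma~\ref{lem:scalar} conditionally on $P_jG$ and take expectations. The conditional mean $s=\E[\xi_j\mid P_jG]$ satisfies $\E s^2\ge(\E\xi_j)^2=\ip{a_j}{\bar y}^2$. Therefore
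\[
\E\xi_j^4-\tfrac{11}{5}\E\xi_j^2\ \ge\ \tfrac{14}{5}\big(\ip{a_j}{\bar y}^2-1\big)+\tfrac54\E\big[\xi_j^2(\xi_jg_j-\Psi_j)\big].
\]
Average over $j$ with weights $\pi_j$, and use $\Lambda(\bar y)\ge\theta\|\bar y\|^2$ and~\eqref{eq:Wbound}.
\end{proof}

The matrix enters this argument only through $\theta$ and $n$. A single convex function serves all directions $a_j$ at once, whatever the angles between them, because a Gaussian vector splits into independent parts along every direction.

\section{Convergence of Residual-Weighted Sampling}\label{sec:conv}

\subsection{Convergence Theorem}

\begin{theorem}[Unconditional rate]\label{thm:main}
Suppose that $n\theta\le10^{-3}$, and let $\gamma=\frac{11}{5}-13(n\theta)^{1/3}$. Under the weighted rule, for every $y^{(0)}$ and every $m\ge0$,
\[
\sum_{i=0}^\infty\E\|y^{(i)}\|^2\le\frac{\|y^{(0)}\|^2}{\gamma\theta}
\qquad\text{and}\qquad
\E\|y^{(m)}\|^2\le3(1-\gamma\theta)^m\|y^{(0)}\|^2 .
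\]
\end{theorem}

\begin{proof}
Write $\varepsilon=(n\theta)^{1/3}\le\frac1{10}$, $\gamma_0=\frac{11}{5}$ and $\rho=\gamma\theta$. Then $0<\rho\le0.0022$. In Steps~1 and~2 we show that for every $y_0\ne0$ there is a randomized stopping time $N$ of finite mean with
\begin{equation}\label{eq:drift}
\E N\ge\tfrac12,\qquad \E\|y^{(N)}\|^2\le(1-\rho\,\E N)\|y_0\|^2 .
\end{equation}
The iteration commutes with scaling, so we may assume $\theta\|y_0\|^2=1$. Put $M_4^{0}=\sum_j\pi_j\ip{a_j}{y_0}^4$.

\smallskip\noindent\textit{Step 1: Starting points with large one-step progress.}
If $M_4^0\ge\gamma_0\Lambda(y_0)$, then Proposition~\ref{prop:base} gives~\eqref{eq:drift} with $N=1$.

\smallskip\noindent\textit{Step 2: All other starting points.}
Otherwise $M_4^0<\gamma_0\Lambda(y_0)\le\gamma_0(M_4^0)^{1/2}$, so $M_4^0<\gamma_0^2$. Take the epoch with
\[
T=\frac{n}{7\varepsilon^2},\qquad\text{so that}\qquad \theta T=\frac\varepsilon7,\qquad \sqrt{n/T}=\sqrt7\,\varepsilon .
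\]
Since $T\Lambda(y_0)\ge T\ge1$, we have $P(N\ge1)\ge\frac12$. By~\eqref{eq:energy} and $\E N=TM_2$, it remains to show that $M_4\ge\gamma M_2$.

Suppose instead that $M_4<\gamma M_2$. Since $M_2\le M_4^{1/2}$, this forces $M_4<\gamma_0^2$. Taking $f(y)=\ip{y_0}{y}$ in~\eqref{eq:epoch} gives $\ip{y_0}{\bar y}=\|y_0\|^2-TK$, where
\[
K=\sum_j\pi_j\,\E\big[\xi_j^3\big]\ip{a_j}{y_0}\le\tfrac34M_4+\tfrac14M_4^0\le\gamma_0^2
\]
by Young's inequality. Together with~\eqref{eq:energy}, this yields
\begin{align*}
\E\|Y-y_0\|^2&=T(2K-M_4)\le\tfrac12T(M_4+M_4^0)\le\gamma_0^2T,\\
\theta\|\bar y\|^2&\ge\theta\big(2\ip{y_0}{\bar y}-\|y_0\|^2\big)\ge1-2\gamma_0^2\theta T\ge1-1.383\,\varepsilon .
\end{align*}
Proposition~\ref{prop:transport} now gives
\[
M_4-\gamma_0M_2\ge-\Big(\tfrac{14}{5}\cdot1.383+\tfrac54\cdot\tfrac{11}{5}\sqrt7\Big)\varepsilon\ge-11.15\,\varepsilon .
\]
By convexity of $\Lambda$, we also have $M_2=\E\Lambda(Y)\ge\theta\|\bar y\|^2\ge0.861$. Hence
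\[
M_4-\gamma M_2=M_4-\gamma_0M_2+13\varepsilon M_2\ge(13\cdot0.861-11.15)\,\varepsilon>0,
\]
a contradiction. This proves~\eqref{eq:drift}.

\smallskip\noindent\textit{Step 3: The summed error.}
Let $U(y)=\sum_{i\ge0}\E[\|y^{(i)}\|^2\mid y^{(0)}=y]$ and $\Gamma=\sup_{y\ne0}U(y)/\|y\|^2$. Proposition~\ref{prop:base} shows that $\Gamma\le1/\theta$. The norm never increases along a run, so the strong Markov property and~\eqref{eq:drift} give
\[
\frac{U(y_0)}{\|y_0\|^2}\le\E N+\Gamma(1-\rho\,\E N)=\Gamma-(\rho\Gamma-1)\,\E N .
\]
If $\rho\Gamma>1$, the right side is at most $\Gamma-\frac12(\rho\Gamma-1)$ for every $y_0$. This contradicts the definition of $\Gamma$. Thus $\Gamma\le1/\rho$, which is the first claim.

\smallskip\noindent\textit{Step 4: Geometric decay.}
By Step~3,
\[
\E\big[U(y^{(i+1)})\mid y^{(i)}\big]=U(y^{(i)})-\|y^{(i)}\|^2\le(1-\rho)U(y^{(i)}).
\]
Let $h=\lfloor1/\rho\rfloor$, so that $(h+1)\rho\ge1$ and $(1-\rho)^{-h}\le3$. For $m\ge h$, monotonicity of the norm gives
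\[
(h+1)\,\E\|y^{(m)}\|^2\le\E U(y^{(m-h)})\le\rho^{-1}(1-\rho)^{m-h}\|y^{(0)}\|^2,
\]
and the second claim follows. For $m<h$ it holds because $3(1-\rho)^m\ge1$.
\end{proof}

\subsection{Comparison with Fixed Sampling}

\begin{corollary}[Strict separation]\label{cor:beat}
Suppose that $n\theta\le10^{-6}$ and $\Pi y^{(0)}\ne0$. Start the weighted iterates $y_{\rm w}^{(m)}$ and the fixed-rule iterates $y_{\rm f}^{(m)}$ at $y^{(0)}$. Then
\[
\frac{\E\|y_{\rm w}^{(m)}\|^2}{\E\|y_{\rm f}^{(m)}\|^2}\le\frac{3\|y^{(0)}\|^2}{\|\Pi y^{(0)}\|^2}\,e^{-0.07\,\theta m}.
\]
In particular, the rule~\eqref{eq:rule} has a strictly better mean-square rate than
\begin{itemize}
\item Leventhal--Lewis sampling, for every SPD matrix with $\lmin(A)\le10^{-6}\tr(A)/n$;
\item Strohmer--Vershynin sampling, for every consistent system of full column rank $n$ with $\sigma_{\min}^2(A)\le10^{-6}\|A\|_F^2/n$.
\end{itemize}
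In each case the initial error must not be orthogonal to the lowest eigenspace or right singular subspace.
\end{corollary}

\begin{proof}
Here $\gamma\ge2.07$, and $(1-2.07\theta)/(1-\theta)^2\le1-0.07\theta$. Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:fixed}, and apply the identifications of Section~\ref{sec:instances}.
\end{proof}

The probabilities $\pi_j$ in Theorem~\ref{thm:main} are arbitrary. Any fixed rule whose own parameter satisfies $n\theta\le10^{-6}$ is therefore improved in this sense by multiplying its probabilities by $\ip{a_j}{y}^2$ and renormalizing.

\begin{remark}[Discretized elliptic problems]
For constant diagonal, \eqref{eq:intro} is the conclusion of the conditional global rate of~\cite{coleman}, with the assumed IPR floor replaced by $\gamma$ and with a prefactor $3$. For the five-point Dirichlet Laplacian on a $p\times p$ grid, $n\theta=1-\cos(\pi/(p+1))$. This gives $\gamma>1.33$ for the grid $p=128$ used there, $\gamma>2$ for $p\ge1200$, and $\gamma\to\frac{11}{5}$ under refinement. These bounds hold for every right-hand side.
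\end{remark}

\begin{remark}[Only a constant factor is possible]\label{rem:four}
Let $A$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $\lambda-1$, where $0<\lambda<1$. Then $\theta=\lambda/2$. After its first step, the rule~\eqref{eq:rule} alternates between the two components. Each further step multiplies $\|e\|_A^2$ by $(1-2\theta)^2\ge1-4\theta$. Hence the best universal value of $\gamma$, in the limit $n\theta\to0$, lies between $\frac{11}{5}$ and $4$.
\end{remark}

\subsection{Limitations}

The theorem concerns synchronous, full-step relaxation with squared-residual weights. It makes no claim about other exponents, the Gauss--Southwell rule, or delayed reads. It counts relaxations and ignores the cost of sampling. It bounds the error directly, and does not give a pathwise lower bound for the IPR, which can equal $1$ at the start.

We have not optimized the constants. The certified gain in the exponent over the fixed rule is about ten percent as $n\theta\to0$. Whether residual weighting also beats fixed sampling on all moderately conditioned systems remains open.

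\section{Discussion and Conclusion}\label{sec:conclusion}

On sufficiently ill-conditioned systems, the advantage of squared-residual weighting needs no hypothesis on the trajectory. The resets made by the iteration create enough variation in the residual to multiply the classical exponent by nearly $11/5$. This exceeds the factor $2$ that limits the underlying fixed rule.

Three questions remain. The first is the optimal constant in Remark~\ref{rem:four}. The second is the range of exponents $\ell$ for which weights $|r_j|^\ell$ give a strict separation. The transport argument carries over to those weights, but each exponent needs its own scalar inequality. The third is whether the separation survives when indices are sampled from a stale residual and updates use fresh values, the execution mode favored by the experiments in~\cite{coleman}.

\appendix
\section{Detailed Proof of Lemma~\ref{lem:scalar}}\label{app}

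Let $\varphi$ be the standard normal density and $q(u)=P(g>u)$. Put
\[
F(Q)=m_4-\tfrac{11}{5}m_2-\tfrac54\W(Q).
\]
We must show that $F(Q)\ge2.8(s^2-1)$. Steps~1--4 treat nonnegative profiles, and Step~5 treats the general case.

\smallskip\noindent\textit{Step 1: A triple integral.}
Let $Q\ge0$ be a profile with Stieltjes measure $\sigma$. Then $\int_{-\infty}^0Q<\infty$, so $Q(-\infty)=0$ and $\int_{u<0}|u|\,d\sigma<\infty$. For almost every $t$,
\[
Q(t)=\int_{u<t}d\sigma(u),\qquad tQ(t)-\Psi(t)=\int_{u<t}u\,d\sigma(u).
\]
Let $\omega$ be a continuous function of at most linear growth. By Fubini's theorem, each of $\W$, $sm_2$, $s^3$ and $\E[Q(g)^3\omega(g)]$ is the integral of a symmetric kernel against $\sigma^{\otimes3}$. At $u_1\le u_2\le u_3$, with $q_i=q(u_i)$, these kernels are respectively
\[
q_3\,\frac{u_1+u_2+u_3}{3},\qquad q_3\,\frac{q_1+2q_2}{3},\qquad q_1q_2q_3,\qquad \E[\omega(g);\,g>u_3].
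\]
For $B_1,B_2\ge0$, put $d(u)=\frac23u+B_1q(u)+B_2q(u)^2$. We have $q_1+2q_2\le\frac32(q_1+q_2)$ and $q_1q_2\le\frac12(q_1^2+q_2^2)$. So the kernel of $\W+B_1sm_2+B_2s^3$ is at most
\begin{equation}\label{eq:kernel}
q_3\Big(\frac{u_3}{3}+\sup_{u\le u_3}d(u)\Big).
\end{equation}

\smallskip\noindent\textit{Step 2: Three H\"older bounds.}
The Mills ratio $R(u)=q(u)/\varphi(u)=\int_0^\infty e^{-ut-t^2/2}\,dt$ is convex. Hence $u-R(u)$ lies below its tangent line $h_t$ at any point $t$. Differentiation shows that $\E[g-R(g);\,g>w]=wq(w)$, and therefore
\begin{equation}\label{eq:tangent}
\E[h_t(g);\,g>w]\ge wq(w)\qquad\text{for all } t,w.
\end{equation}
We use the tangents at $t=1,2,3$, whose slopes are $2-tR(t)$. To five decimals they are
\[
h_1(u)=1.34432u-1,\qquad h_2(u)=1.15726u-0.73589,\qquad h_3(u)=1.08623u-0.56328 .
\]

If $B_1=B_2=0$, then~\eqref{eq:kernel} equals $q_3u_3$, and we take $\omega=h_2$. Otherwise choose $C$ and $z$ with $d\le C$ on $(-\infty,z]$. Since $d'\le\frac23$, the quantity~\eqref{eq:kernel} is at most $q_3\max\{C+u_3/3,\ u_3+C-\frac23z\}$, and we take
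\[
\omega=\max\{C+h_1/3,\ h_3+C-\tfrac23z\}.
\]
In both cases~\eqref{eq:tangent} shows that~\eqref{eq:kernel} is at most $\E[\omega(g);\,g>u_3]$. Integrating and applying H\"older's inequality,
\begin{equation}\label{eq:holder}
\W+B_1sm_2+B_2s^3\le\E[Q(g)^3\omega(g)]\le Hm_4^{3/4},\qquad H^4=\E\,\omega(g)_+^4 .
\end{equation}
We use the following three choices, and write $D=\frac{27}{256}(\frac54H)^4$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Row & $B_1$ & $B_2$ & $C$ & $z$ & bound on $H^4$ & bound on $D$\\
\midrule
1 & $0$ & $0$ & -- & -- & $0.625$ & $0.161$\\
2 & $2$ & $0$ & $1.052$ & $1.27$ & $1.47$ & $0.379$\\
3 & $1.8$ & $0.7$ & $1.346$ & $1.94$ & $2.54$ & $0.655$\\
\bottomrule
\end{tabular}
\end{center}

\smallskip\noindent\textit{Step 3: Checking the table.}
In rows~2 and~3, $d'=\frac23-\varphi\cdot(B_1+2B_2q)$. The product $\varphi\cdot(B_1+2B_2q)$ is strictly log-concave, because the second derivative of its logarithm is at most $-1+2B_2|u|\varphi(u)/B_1<0$. So $d$ has just one local maximum, and it suffices to evaluate $d$ there and at $z$.
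\begin{itemize}
\item In row~2 the local maximum is $1.0515$, at $u=-0.5995$, and $d(1.27)=1.0508$.
\item In row~3 the local maximum is $1.3455$, at $u=-1.0833$, and $d(1.94)=1.3410$.
\end{itemize}

The values of $H^4$ have closed forms. The moments $I_p(c)=\E(g-c)_+^p$ satisfy $I_0=q(c)$, $I_1=\varphi(c)-cq(c)$ and $I_{p+1}=pI_{p-1}-cI_p$. To the digits shown, row~1 has
\[
H^4=1.15726^4\,I_4(0.63589)=1.7936\cdot0.3468=0.622 .
\]
In rows~2 and~3, $\omega$ is the maximum of a line $c_0+c_1u$, with $c_1=0.44811$, and a line of slope $c_2=1.08623$. If the lines meet at the point $(c,v)$, then
\[
H^4\le\E\,\omega(g)^4=\big(c_0^4+6c_0^2c_1^2+3c_1^4\big)+\sum_{p=1}^4\binom4p v^{4-p}(c_2^p-c_1^p)I_p(c).
\]
The numerical values are as follows.
\begin{center}
\small
\begin{tabular}{cccccc}
\toprule
Row & $c_0$ & $c$ & $v$ & $I_1(c),\dots,I_4(c)$ & $\E\,\omega(g)^4$\\
\midrule
2 & $0.71867$ & $1.6872$ & $1.4747$ & $0.01887,\ 0.01395,\ 0.01419,\ 0.01791$ & $1.010+0.457=1.467$\\
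3 & $1.01267$ & $2.3871$ & $2.0823$ & $0.00283,\ 0.00174,\ 0.00150,\ 0.00163$ & $2.408+0.127=2.535$\\
\bottomrule
\end{tabular}
\end{center}

\smallskip\noindent\textit{Step 4: Lower bounds in terms of the mean.}
Put $\beta=\frac{11}{5}-\frac54B_1s$. By~\eqref{eq:holder},
\[
F\ge m_4-\tfrac54Hm_4^{3/4}-\beta m_2+\tfrac54B_2s^3 .
\]
For $\eta>0$, the minimum of $\eta X^4-\frac54HX^3$ over $X\ge0$ is $-D\eta^{-3}$. If $\beta\le0$, the inequality $m_2\ge s^2$ therefore gives
\begin{equation}\label{eq:A}
F\ge-D-\beta s^2+\tfrac54B_2s^3 .
\end{equation}
For any $t>0$, the arithmetic--geometric mean inequality gives $Q^2\le Q^4/(3t^2)+\frac23tQ$. So if $0\le\beta<3t^2$, then
\begin{equation}\label{eq:B}
F\ge-D\Big(1-\frac{\beta}{3t^2}\Big)^{-3}-\tfrac23t\beta s+\tfrac54B_2s^3 .
\end{equation}

\emph{Row 1.} Here $\beta=2.2$, and~\eqref{eq:B} with $t=3$ gives $F\ge-0.21-4.4s$.

\emph{Row 2.} Here $\beta=2.2-2.5s$. For $s\le0.88$ take $t=2$. By convexity, $(1-\beta/12)^{-3}\le1+0.38\beta$ on $[0,2.2]$. Hence $F\ge-0.379-\beta(0.145+\frac43s)$, and so
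\begin{equation}\label{eq:mid}
F\ge\tfrac{10}{3}s^2-2.571s-0.698\qquad(0\le s\le0.88).
\end{equation}
This quadratic exceeds $-1.2$ everywhere. For $s\ge0.88$, \eqref{eq:A} gives $F\ge-0.379$. Combining these bounds with row~1,
\begin{equation}\label{eq:small}
F\ge-\min\{0.21+4.4s,\ 1.2\}\qquad(s\ge0).
\end{equation}

\emph{Row 3.} Here $\beta=2.2-2.25s$. We claim that
\begin{equation}\label{eq:large}
F\ge2.8s^2-2.56\qquad(s\ge0.88).
\end{equation}
For $0.88\le s\le\frac{44}{45}$ we have $0\le\beta\le0.22$. Take $t=\frac32$. By convexity, $(1-\beta/6.75)^{-3}\le1+0.48\beta$ in this range, so~\eqref{eq:B} gives $F\ge-0.655-1.3\beta+0.875s^3$. This exceeds the right side of~\eqref{eq:large} by
\[
0.875s^3-2.8s^2+2.925s-0.955,
\]
which is concave on the interval and larger than $0.04$ at both ends. For $s\ge\frac{44}{45}$, the bound~\eqref{eq:A} exceeds the right side of~\eqref{eq:large} by $3.125s^3-5s^2+1.905$. The minimum of this cubic is attained at $s=\frac{16}{15}$ and equals $1.905-\frac{256}{135}>0$.

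\smallskip\noindent\textit{Step 5: General profiles.}
Let $Q$ be any profile. Put $Q^+(t)=\max\{Q(t),0\}$ and $Q^-(t)=\max\{-Q(-t),0\}$. Both are nonnegative profiles. Where $Q(t)>0$ we have $\Psi(t)=\int_{-\infty}^tQ^+$, and where $Q(t)<0$ we have $\Psi(t)=\int_{-\infty}^{-t}Q^-$. By the symmetry of $g$,
\[
F(Q)=F(Q^+)+F(Q^-).
\]
Label the two parts $Q_1$ and $Q_2$ so that their means satisfy $s_1\ge s_2\ge0$. Then $s^2=(s_1-s_2)^2$. Applying~\eqref{eq:small} to $Q_2$, it suffices to prove that
\[
F(Q_1)\ge\min\{0.21+4.4s_2,\ 1.2\}+2.8(s_1-s_2)^2-2.8 .
\]
As a function of $s_2$, the right side is convex on $[0,0.225]$. If $s_1>0.225$, it is decreasing on $[0.225,s_1]$. So it is at most the larger of its values at $s_2=0$ and $s_2=0.225$, which are
\[
2.8s_1^2-2.59\qquad\text{and}\qquad2.8s_1^2-1.26s_1-1.45825 .
\]
If $s_1\ge0.88$, both values are at most $2.8s_1^2-2.56$, and~\eqref{eq:large} applies. If $s_1\le0.88$, the second value is the larger, and the bound~\eqref{eq:mid} exceeds it by
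\[
\tfrac{8}{15}s_1^2-1.311s_1+0.76025 .
\]
This quadratic decreases on $[0,0.88]$ and is larger than $0.019$ at $0.88$. The lemma follows.\qed

\end{document}
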